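# Forward regression for Cox models with dependent censoring: the minimax selection threshold for Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for forward regression with high-dimensional survival data assume that censoring is independent of failure given the covariates. We study what is possible without this assumption. The failure and censoring times follow $s$-sparse linear transformation models, such as Cox models with correlated frailties. The baselines and the joint error law are unknown, subject to regularity bounds. The risk scores have bounded variance, that of the failure score is bounded away from zero, and no exclusion restriction is imposed. For Gaussian covariates with an unknown regular covariance matrix and $p\ge n\gtrsim s\ln p$, we prove that the smallest coefficient size permitting exact selection has minimax order
$$\sqrt{\ln p/n}+n^{-1/4}.$$
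The second term comes from nearly collinear failure and censoring scores, and it disappears when the scores are well separated. The threshold is attained in polynomial time by forward regression with deletion steps, applied to a response that counts each censored subject as a calibrated fraction of a failure. For bounded continuous covariates and fixed $s$, under additional smoothness and growth conditions, a subset search attains the same rate up to a power of $\ln p$.

Keywords: Forward selection, dependent censoring, frailty, minimax threshold, weak identification

## 1. Introduction

Cohort studies that relate molecular profiles to survival lose patients to withdrawal and to competing causes of death. Such losses often share unmeasured causes with the outcome. A biomarker that affects only withdrawal may then look prognostic, while a prognostic biomarker may be masked.

Under conditionally independent censoring, the high-dimensional Cox model is well studied. Hong, Zheng and Li [1] carried the forward regression of [2] over to the partial likelihood and studied its screening consistency. Penalized estimators are analyzed in [3, 4], and greedy algorithms with selection consistency in [5]. Hong, Zheng and Li also simulated failure and censoring times with a common frailty. Their procedure performed well there, and they left its theory under dependent censoring open.

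Without structure, dependent censoring leaves the failure distribution unidentified [6]. Existing methods assume a known or parametric copula [7, 8], as has been done for gene selection [9]. Others use an exclusion restriction [10, 11] or report bounds [12]. Regression structure alone can restore identification [13, 14], and Lee [15] showed this for transformation models with unknown dependence and no exclusion restriction. That work is the closest to ours. It concerns identification in fixed dimension and gives no rate. To our knowledge, the signal strength needed to select variables in such models has not been determined.

We determine it for Gaussian covariates, under the regularity conditions of Section 3.1 and with $p\ge n\gtrsim s\ln p$. Let $\Delta$ be the standard deviation of the censoring score given the failure score. The minimax threshold for exact selection is of order
$$\sqrt{\ln p/n}+\min\{\Delta,\ 1/(\Delta\sqrt n)\}.$$
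This holds for all $\Delta\le1$ when $s\ln p\le\sqrt n$, and otherwise for $\Delta$ outside a window between $n^{-1/4}$ and $\sqrt{s\ln p/n}$. The worst case over $\Delta$ is $\sqrt{\ln p/n}+n^{-1/4}$ for the whole range of $s$. One procedure, which knows neither $s$ nor $\Delta$, attains both rates. It does not use the partial likelihood, and for good reason: in the frailty model of [1], the limiting partial likelihood can give an active covariate a coefficient of exactly zero.

Several of our tools are borrowed. Recovering an index by least squares or by average derivatives goes back to [16, 17], and derivative relations for competing risks underlie [15]. We handle weak identification by inverting a test, following [18]. Rates such as $n^{-1/4}$ are familiar from parametric models with singular information [19]. Our analysis of stepwise least squares adapts [20].

Section 2 describes the procedure and Section 3 states the results. Section 4 returns to the frailty model of [1], and Section 5 concludes. The appendix contains the lemmas and all proofs.

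## 2. Calibrated forward regression

We observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=1(T\le C)$, $X\in\mathbb R^p$ and $p\ge n$. Only follow-up until a fixed time $\tau$ is used. We assume
$$H_1(T)=-\beta^\top X+\varepsilon_1,\qquad H_2(C)=-\alpha^\top X+\varepsilon_2. \tag{1}$$
Here $H_1,H_2$ are unknown increasing bijections from $(0,\infty)$ to $\mathbb R$. The vector $\varepsilon=(\varepsilon_1,\varepsilon_2)$ is independent of $X$ and has an unknown joint law. The target is $\mathcal M=\{j:\beta_j\ne0\}$.

Model (1) contains two Cox models joined by a copula. It also contains the frailty model in which, given $X$ and a latent vector $(b_1,b_2)$ independent of $X$, the times are independent with hazards
$$\lambda_1(t)\exp(b_1+\beta^\top X),\qquad \lambda_2(t)\exp(b_2+\alpha^\top X). \tag{2}$$
In that case $H_l(t)=\ln\int_0^t\lambda_l$ and $\varepsilon_l=\ln E_l-b_l$, with independent standard exponentials $E_l$.

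Let $X\sim N(0,\Sigma)$. Write $\langle u,v\rangle=u^\top\Sigma v$, with norm $\|\cdot\|_\Sigma$, and put
$$L=\ln p,\qquad r_0=\sqrt{L/n},\qquad r_s=\sqrt{sL/n},\qquad \Delta=\min_{x\in\mathbb R}\|\alpha-x\beta\|_\Sigma ,$$
where $s$ bounds the number of covariates entering (1). Define
$$D_i=1(Y_i\le\tau,\delta_i=1),\quad G_i=1(Y_i\le\tau,\delta_i=0),\quad I_{ik}(t)=1(\delta_k=0,\ Y_k\le t,\ Y_i>Y_k).$$

The method rests on two facts, proved in Lemma 1. First, for some $a^*\in[0,1]$, the population least squares coefficient of $D+a^*G$ on $X$ is a positive multiple of $\beta$. For selection, the unknown dependence therefore reduces to one number. Second,
$$\mathrm E\big[I_{12}(t)\{X_1(X_1-X_2)^\top-\Sigma\}\big],$$
where $X_1,X_2$ are the covariates of two subjects, has all its columns parallel to $\Sigma\beta$. This gives a test of any proposed value of $a^*$.

For a response $Z$, let $\mathrm{RSS}(S)$ be the mean squared residual after regression on the covariates in $S$, without an intercept. The routine $\mathrm{SW}(Z,\lambda)$ starts from $S=\emptyset$ and repeats the following rule. If some addition lowers RSS by at least $\lambda^2$, it makes the best addition. Otherwise, if some deletion raises RSS by at most $\lambda^2/2$, it makes one such deletion. Otherwise it stops.

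Split the sample into four equal groups, and use group $l$ in Step $l$. Within a group, let $\hat m_D(u)$ and $\hat m_G(u)$ be the averages of $D_iu^\top X_i$ and $G_iu^\top X_i$. Let $\hat m_a=\hat m_D+a\hat m_G$, and let $\hat\Sigma$ be the average of $X_iX_i^\top$. The inputs are a constant $C_1$ and a confidence parameter $z\ge1$.

**Step 1.** Run $\mathrm{SW}(D,C_1r_0)$ and $\mathrm{SW}(G,C_1r_0)$ to obtain coefficient vectors $\hat\gamma_D,\hat\gamma_G$. Let $g_1,g_2$ be a $\hat\Sigma$-orthonormal basis of their span, padded with zero vectors if necessary.

**Step 2.** Let $e_1,\dots,e_p$ be the coordinate vectors. Choose $g\in\{g_1,g_2\}$ and $h\in\{g_1,g_2,e_1,\dots,e_p\}$ to maximize $|\hat m_D(g)\hat m_G(h)-\hat m_G(g)\hat m_D(h)|$. Call the maximum $\hat\Delta$.

**Step 3.** Let $\hat N(u,v;t)$ be the average over $i\ne k$ of
$$I_{ik}(t)\{(u^\top X_i)\,v^\top(X_i-X_k)-u^\top\hat\Sigma v\},$$
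and set
$$\hat V(a)=\sup_{t\le\tau}\ \max_{v\in\{g,h\}}\big|\hat N(g,v;t)\hat m_a(h)-\hat N(h,v;t)\hat m_a(g)\big|.$$
Let $\mathcal A=\{a\in[0,1]:\hat V(a)\le z/\sqrt n\}$, replaced by $\{0\}$ if empty. Since $\hat V$ is a maximum of $O(n)$ affine functions, $\mathcal A$ is an interval; denote its length by $|\mathcal A|$. Let $\hat a\in\mathcal A$ maximize the norm of $\hat\gamma_D+a\hat\gamma_G$ in the inner product of Step 1.

**Step 4.** Run $\mathrm{SW}(D+\hat aG,\hat\lambda)$ with $\hat\lambda=C_1(r_0+|\mathcal A|\hat\Delta)$. The selected set is $\hat{\mathcal M}$.

The first part of $\hat\lambda$ gives a penalty of the order of the extended BIC. The second pays for the remaining uncertainty about $a^*$.

## 3. Theoretical Properties

### 3.1. Regularity conditions

Fix a constant $K\ge1$.

(A) The error $\varepsilon$ has a twice continuously differentiable density $f$ whose first and second partial derivatives have $L^1$ norm at most $K$. Moreover, $\mathrm E\|\varepsilon\|\le K$ and $f(y)\ge\exp(-Ke^{K\|y\|})$.

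(B) $|H_1(\tau)|\le K$, $|H_2(\tau)|\le K$, and $H_1(t)\ge-K\{1+|H_2(t)|\}$ for $t\le\tau$.

(C) The supports of $\alpha$ and $\beta$ together have at most $s$ elements, $K^{-1}\le\|\beta\|_\Sigma\le K$, and $\|\alpha\|_\Sigma\le K$.

(D) $X\sim N(0,\Sigma)$, with $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma)\ge K^{-1}$.

(E) $\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1\le K$ for all $S\subset\mathcal M$ and $j\notin S$.

Condition (A) leaves the copula nonparametric. It holds in (2) for every frailty law with a bounded first absolute moment; see Section 4. Condition (B) prevents censoring from running its course before failures begin, and it allows Weibull baselines of different shapes. Condition (C) allows $\alpha=0$, $\alpha=\beta$ and any overlap of the supports. Condition (E) asks only for a bounded norm, whereas irrepresentability would require a norm below one. We impose no marginal signal condition, no condition on working models, and no bound on $\lambda_{\max}(\Sigma)$.

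### 3.2. Main results

Write $\beta_{\min}=\min_{j\in\mathcal M}|\beta_j|$, and read $1/0$ as $\infty$.

**Theorem 1.** *There are constants $C_1,C_2,C_3$, depending only on $K$, with the following property. Assume (A)–(E), $n\ge C_3sL$ and $1\le z\le\sqrt n/C_3$. Put*
$$r=r_0+\begin{cases}\min\{\Delta,\ z/(\Delta\sqrt n)\}&\text{if }\Delta\ge C_2r_s,\\ \min\{\Delta,\ \sqrt z\,n^{-1/4}\}&\text{otherwise.}\end{cases}$$
*If $\beta_{\min}\ge C_3r$, then with probability at least $1-C_3(z^{-2}+p^{-1})$ we have $\hat{\mathcal M}=\mathcal M$, and each run of SW makes at most $C_3s\ln\{n/(sL)\}$ moves. Condition (E) is not needed when $\Delta\ge C_2r_s$.*

In both cases $r\le r_0+\sqrt z\,n^{-1/4}$. The next result is a lower bound for all methods.

**Theorem 2.** *Let $K$ exceed an absolute constant, $s\ge3$, $n\ge\max(10,L)$ and $\Delta_0\in[0,1]$. For every selection rule there is a model satisfying (A)–(E), with $\Sigma=I$, $\Delta_0/2\le\Delta\le2\Delta_0$ and*
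$$\beta_{\min}\ge\tfrac18\big[r_0+\min\{\Delta_0,\ 1/(\Delta_0\sqrt n)\}\big],$$
*under which the rule fails to return $\mathcal M$ with probability at least $1/3$. The model can be taken to have exponential Cox margins and a Gumbel–Hougaard copula. The bound also holds if the Gaussian covariates are replaced by independent uniform covariates on $[-\sqrt3,\sqrt3]$.*

The *selection threshold* of a class of models is the infimum of those $b$ for which some rule errs with probability at most $1/4$ on every model in the class with $\beta_{\min}\ge b$.

**Corollary 1.** *Let $K$ and $s$ be as in Theorem 2, and let $n/(sL)$ exceed a constant depending on $K$. The following hold up to factors depending only on $K$.*

*(i) The class defined by (A)–(E) has selection threshold $r_0+n^{-1/4}$.*

*(ii) For $\Delta_0\in[0,1]$, its subclass with $\Delta_0/2\le\Delta\le2\Delta_0$ has selection threshold $r_0+\min\{\Delta_0,1/(\Delta_0\sqrt n)\}$, provided that $\Delta_0\le2C_2n^{-1/4}$ or $\Delta_0\ge2C_2r_s$. This covers every $\Delta_0$ when $sL\le\sqrt n$.*

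The models that force the term $r_0$ have independent censoring. Hence unknown dependence does not change the order of the threshold when $\Delta\lesssim r_0$, when $\Delta\gtrsim\max(L^{-1/2},r_s)$, or when $L\gtrsim\sqrt n$. The hardest case is $\Delta\asymp n^{-1/4}$.

Normality can be dropped when, as in [1], the covariates are bounded and the true model has fixed size.

**Theorem 3.** *Fix integers $m>s\ge2$. Assume (A)–(C), with the Euclidean norm replacing $\|\cdot\|_\Sigma$ in (C) and in the definition of $\Delta$. Suppose that:*

- *$f$ has continuous partial derivatives up to order $m$, with $L^1$ norms at most $K$;*
- *every covariate is bounded by $K$ in absolute value;*
- *every set $S$ of at most $2s$ covariates has a density at least $K^{-1}$ on $[-1,1]^S$.*

*There are a constant $C_4=C_4(K,s,m)$ and a rule, based on a search over subsets of size at most $2s$, with the following property. If $C_4L\le n^{1-s/m}$ and*
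$$\beta_{\min}\ge C_4\big[r_0+\min\{\Delta,\ r_0/\Delta\}\big],$$
*then the rule returns $\mathcal M$ with probability at least $1-C_4/p$.*

This matches Theorem 2 in order when $\Delta$ is bounded away from zero, and within a factor $\sqrt L$ in general.

## 4. The frailty model revisited

In model (2), $f(y)=\mathrm Ef_0(y+b)$, where $f_0(y)=\prod_l\exp(y_l-e^{y_l})$ and $b=(b_1,b_2)$. Every derivative of $f$ has $L^1$ norm at most that of the same derivative of $f_0$. The lower bound in (A) follows by restricting to $\|b\|\le2\mathrm E\|b\|$, an event of probability at least $1/2$. Thus (A) holds with $K$ depending only on a bound for $\mathrm E\|b\|$.

Examples 1\*–3\* of [1] use a shared normal frailty, constant baselines, and autoregressive or equicorrelated Gaussian designs. They satisfy (A)–(E) with $K$ free of $p$. In those examples every covariate that affects censoring is also active, which conceals the first of the following two failures.

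**Proposition 1.** *In (2), take a single covariate $X\sim N(0,1)$, with $\lambda_1=\lambda_2=1$, $b_1=b_2\sim N(0,1)$ and $\alpha=1$. If $\beta=0$, the limiting partial likelihood on $[0,\tau]$ is not maximized at zero. For some $\beta\in(0,1)$, it is maximized at zero.*

## 5. Concluding Remarks

In the class studied here, exact selection remains possible under dependent censoring, and the additional cost is governed by how far the censoring score departs from the failure score.

Some limits remain. The censoring time must follow a transformation model. The scale of $\beta$ is not identified in (1), so we select variables without estimating hazard ratios. Our bounds do not match in the window excluded from Corollary 1(ii), and we do not know whether the extra logarithm in Theorem 3 is necessary. The constants have not been optimized, and we make no claim about performance at particular sample sizes.

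## Appendix

Below, $c,C>0$ depend only on $K$, and also on $s,m$ in the proof of Theorem 3. They do not depend on $C_1,C_2,C_3$, which are chosen large in that order. We write $B=(\beta,\alpha)\in\mathbb R^{p\times2}$. The design matrix is $\mathbf X$, with columns $\mathbf X_j$, and $\Pi_S$ is the projection onto the columns in $S$. The empirical inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$.

### Preliminary lemmas

Let $\chi$ be a centered Gaussian density or a smooth compactly supported density, with $\int\|B^\top x\|\chi(x)\,dx\le C$. Let $\pi_t(x,x')=\mathrm E\{I_{12}(t)\mid X_1=x,X_2=x'\}$, and define
$$\gamma_D=-\int\nabla\chi(x)\,\mathrm E(D\mid x)\,dx,\qquad \gamma_G=-\int\nabla\chi(x)\,\mathrm E(G\mid x)\,dx,$$
$$\Psi(x,x')=\nabla^2\chi(x)\chi(x')-\nabla\chi(x)\nabla\chi(x')^\top,\qquad N(t)=\iint\Psi\,\pi_t\,dx\,dx'.$$
If $\chi$ is the $N(0,\Sigma)$ density of $X$, then
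$$\Sigma\gamma_D=\mathrm E(XD),\quad\Sigma\gamma_G=\mathrm E(XG),\quad\Sigma N(t)\Sigma=\mathrm E\big[I_{12}(t)\{X_1(X_1-X_2)^\top-\Sigma\}\big].\tag{3}$$

**Lemma 1.** *Assume (A) and (B).*

*(i) There are $P_\tau,Q_\tau\in[c,C]$ and $k_1,k_2\in[0,C]$ such that*
$$\gamma_D=(P_\tau+k_1)\beta-k_2\alpha,\qquad\gamma_G=-k_1\beta+(Q_\tau+k_2)\alpha.$$
*The determinant $J$ of these four coefficients lies in $[c,C]$. With $q=Q_\tau+k_2$ and $a^*=k_2/q$,*
$$\gamma(a):=\gamma_D+a\gamma_G=\{P_\tau+(1-a)k_1\}\beta+q(a-a^*)\alpha.\tag{4}$$

*(ii) $N(t)=\beta\{Bw(t)\}^\top$ for a function $w=(w_1,w_2)^\top$ with $\sup_{t\le\tau}|w_2(t)|\ge c$.*

Define
$$\omega(u,v)=\langle u,\beta\rangle\langle v,\alpha\rangle-\langle u,\alpha\rangle\langle v,\beta\rangle,$$
and let $\Delta_*$ be the maximum of $|\omega|$ over the candidate pairs of Step 2. By (3) and Lemma 1, the determinant in Step 2 estimates $J\omega(g,h)$. Let $V(a)$ be the population version of $\hat V(a)$, obtained by replacing $\hat m_a(u)$ with $\langle u,\gamma(a)\rangle$ and $\hat N(u,v;t)$ with $\langle u,\beta\rangle\langle v,Bw(t)\rangle$. The next lemma is deterministic and holds for any inner product.

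**Lemma 2.** *Suppose that $\alpha$, $\beta$ and all candidate directions have norm at most $C$. Suppose also that each determinant in Step 2 is within $Cr_0$ of $J\omega$, and that $\sup_{a\in[0,1]}|\hat V(a)-V(a)|\le z/\sqrt n$. Then $a^*\in\mathcal A$, $\Delta_*\le C(\hat\Delta+r_0)$, and*
$$|\mathcal A|(\hat\Delta+\Delta_*)\le C\big[r_0+\min\{\Delta_*,\ z/(\Delta_*\sqrt n)\}\big].$$

**Lemma 3.** *Let $Z=\mathbf Xb+e$, where $\|Z\|_n\le1$ and $b$ has support $M$ with $|M|\le s$. For $0<\mu\le1$, put*
$$k_0=\big\lceil(2s/\mu)\ln_+\{1/(s\lambda^2)\}\big\rceil,\qquad\rho_0=2k_0+6s/\mu.$$
*Suppose that $\|\mathbf X_j\|_n^2\le2$ and $|\langle\mathbf X_j,e\rangle_n|\le\mu\lambda/4$ for all $j$. Suppose also that $\|\mathbf Xu\|_n^2\ge\mu\|u\|^2$ whenever $u$ has at most $\rho_0+s+1$ nonzero entries.*

*(i) $\mathrm{SW}(Z,\lambda)$ stops within $3\rho_0$ moves at a set of size at most $\rho_0$. Its coefficient vector satisfies $\|\mathbf X(\hat b-b)\|_n\le4\lambda\sqrt{s/\mu}$.*

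*(ii) Let $\tilde b$ and $\tilde e$ be the least squares coefficients and residual for $M$. If also $\min_{j\in M}|\tilde b_j|\ge3\lambda/\mu$ and $\max_j|\langle\mathbf X_j,\tilde e\rangle_n|\le\mu\lambda/4$, then the selected set is $M$.*

**Lemma 4.** *Assume (D) and $n\ge CsL$. Let $e_i$ be a fixed function of $(B^\top X_i,\varepsilon_i)$ with sub-Gaussian norm at most $C$. Fix $S$ with $|S|\le s$ and $j\notin S$, and let $\eta$ be the population residual of covariate $j$ on the covariates in $S$. With probability at least $1-Cp^{-3}$,*
$$|\langle\mathbf X_j,(I-\Pi_S)e\rangle_n|\le|\mathrm E(\eta e)|+Cr_0.$$

### Proofs of the main theoretical results

**Proof of Theorem 1.** We write $n$ for the group size, which affects only constants.

The singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [22]. Take $\rho=\lfloor cn/L\rfloor$. By a union bound, with probability at least $1-C/p$, groups 1 and 4 satisfy
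$$\tfrac12\|u\|_\Sigma^2\le\|\mathbf Xu\|_n^2\le2\|u\|_\Sigma^2\quad\text{for all }2\rho\text{-sparse }u.\tag{5}$$
Put $\mu=1/(2K)$. For $\lambda\ge r_0$ and large $n/(sL)$, we have $\rho_0\le Cs\ln\{n/(sL)\}\le\rho-1$. So the design hypotheses of Lemma 3 hold.

We also use Bernstein's inequality [22] in the following form. An average of independent products of two variables with bounded sub-Gaussian norms is within $Cr_0$ of its mean with probability at least $1-2p^{-3}$.

*Step 1.* By (3), the residuals $D-\gamma_D^\top X$ and $G-\gamma_G^\top X$ are uncorrelated with $X$. Bernstein's inequality, Lemma 3(i) and (5) give, with probability at least $1-C/p$,
$$\|\hat\gamma_D-\gamma_D\|_\Sigma+\|\hat\gamma_G-\gamma_G\|_\Sigma\le CC_1r_s.\tag{6}$$

Let $\alpha_\perp$ be the component of $\alpha$ orthogonal to $\beta$, so that $\|\alpha_\perp\|_\Sigma=\Delta$. Replacing $\alpha$ by $\alpha_\perp$ does not change $\omega$. By (5), $\|g_l\|_\Sigma\le\sqrt2$, and therefore $\Delta_*\le C\Delta$.

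Since $J\ge c$, both $\beta$ and $\alpha_\perp$ are combinations of $\gamma_D,\gamma_G$ with bounded coefficients. The same combinations of the estimates give vectors $\beta',\alpha'$ in the span of $g_1,g_2$, within $CC_1r_s$ of $\beta,\alpha_\perp$. If $\Delta\ge C_2r_s$, then
$$\omega(\beta',\alpha')=\langle\beta',\beta\rangle\langle\alpha',\alpha_\perp\rangle-\langle\beta',\alpha_\perp\rangle\langle\alpha',\beta\rangle\ge c\Delta^2-C(C_1r_s)^2\Delta\ge c\Delta^2/2.$$
In this case (5) shows that the coordinates of $\beta'$ and $\alpha'$ in the basis $g_1,g_2$ are bounded by $C$ and $C\Delta$, respectively. Hence $|\omega(\beta',\alpha')|\le C\Delta|\omega(g_1,g_2)|$. We have shown that
$$\Delta_*\le C\Delta\ \text{ always},\qquad\Delta_*\ge c\Delta\ \text{ if }\Delta\ge C_2r_s.\tag{7}$$

For every $\Delta$ we have $\langle\beta',\beta\rangle\ge c$, so some $g_l$ satisfies $|\langle g_l,\beta\rangle|\ge c$. Put $d=\alpha-\beta\langle g_l,\alpha\rangle/\langle g_l,\beta\rangle$. This vector is also unchanged when $\alpha$ is replaced by $\alpha_\perp$, and $(\Sigma d)_j=\omega(g_l,e_j)/\langle g_l,\beta\rangle$. Thus
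$$\|d\|_\Sigma\le C\Delta,\qquad\|\Sigma d\|_\infty\le C\Delta_*.\tag{8}$$

*Steps 2 and 3.* Given group 1, Bernstein's inequality yields the determinant hypothesis of Lemma 2 with probability at least $1-C/p$.

Now condition on groups 1 and 2. Each expression inside $\hat V$ is a fixed polynomial in $a$, in sample means, and in U-statistics with kernels $\phi_{ik}1(Y_k\le t)$, where $\mathrm E\phi_{ik}^2\le C$. Hoeffding's representation [25] writes such a U-statistic as an average of means over $\lfloor n/2\rfloor$ independent pairs. Symmetrize each mean and order its pairs by $Y_k$. Doob's inequality then bounds the expected squared supremum over $t$ of its deviation by $C/n$. Jensen's inequality transfers this bound to the U-statistic.

Since $z\le\sqrt n$, Chebyshev's inequality gives $\sup_a|\hat V-V|\le z/\sqrt n$ with probability at least $1-C/z^2$. Lemma 2 and (7) now yield
$$a^*\in\mathcal A,\qquad\Delta_*\le C(\hat\Delta+r_0),\qquad|\mathcal A|(\hat\Delta+\Delta_*)\le Cr.\tag{9}$$
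In particular, $\hat\lambda\le CC_1r$.

*Step 4.* Condition on groups 1–3. By (4),
$$\gamma(\hat a)=\hat c\beta+\zeta,\qquad\zeta=q(\hat a-a^*)d,$$
for a scalar $\hat c$ with $|\hat c|\le C$. By (7)–(9),
$$\|\zeta\|_\Sigma\le C|\mathcal A|\Delta\le C(C_2r_s+\sqrt z\,n^{-1/4}),$$
which is as small as we wish when $C_3$ is large. The choice of $\hat a$, together with (5) and (6), gives
$$\|\gamma(\hat a)\|_\Sigma\ge\tfrac12\|\gamma(a^*)\|_\Sigma-CC_1r_s\ge c.$$
Hence $|\hat c|\ge c$.

Put $e=D+\hat aG-\hat c\beta^\top X$, so that $\mathrm E(Xe)=\Sigma\zeta$. Let $\eta$ be the residual of a covariate on a subset of $\mathcal M$. By (E) and (8), $|\mathrm E(\eta e)|\le C|\mathcal A|\Delta_*$. If $\Delta\ge C_2r_s$, the same bound follows without (E), from $|\mathrm E(\eta e)|\le\|\zeta\|_\Sigma$ and (7).

Apply Lemma 4 for each $j$, with $S=\emptyset$ and with $S=\mathcal M\setminus\{j\}$. By (9), with probability at least $1-C/p$,
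$$|\langle\mathbf X_j,e\rangle_n|+|\langle\mathbf X_j,(I-\Pi_{\mathcal M\setminus\{j\}})e\rangle_n|\le C(r_0+|\mathcal A|\hat\Delta)\le\mu\hat\lambda/4\quad\text{for all }j.$$
For $j\notin\mathcal M$, the second inner product is $\langle\mathbf X_j,\tilde e\rangle_n$. For $j\in\mathcal M$, it equals
$$(\tilde b_j-\hat c\beta_j)\,\|(I-\Pi_{\mathcal M\setminus\{j\}})\mathbf X_j\|_n^2,$$
and the last factor is at least $\mu$. Hence $|\tilde b_j|\ge c\beta_{\min}-\hat\lambda/4\ge3\hat\lambda/\mu$ for large $C_3$. Lemma 3 gives $\hat{\mathcal M}=\mathcal M$ and the bound on the number of moves. □

**Proof of Theorem 2.** Rescale time so that $\tau=1$. Take $\theta\in[0,1/2]$ and $\kappa=1/(1-\theta)$. Take a vector $u\perp e_2$ with at most two nonzero entries and $1\le\|u\|\le\sqrt2$. Set
$$\beta=u+\theta\Delta_0e_2,\qquad\alpha=u+(2-\theta)\Delta_0e_2,$$
$$\Pr(T>t,C>t'\mid x)=\exp\Big[-\Big\{\tfrac12(te^{\beta^\top x})^\kappa+\tfrac12(t'e^{\alpha^\top x})^\kappa\Big\}^{1/\kappa}\Big].$$
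This is model (1) with $H_l(t)=\ln t-\kappa^{-1}\ln2$. Censoring is independent when $\theta=0$.

We have $\kappa\varepsilon_l=\ln E_l-\ln Z$, where $Z$ is positive stable with index $1/\kappa$ [21]. Each $\varepsilon_l$ has the law of $\ln E_l$, so $\mathrm E|\ln Z|$ is bounded uniformly in $\theta$. The argument of Section 4 therefore gives (A) with an absolute constant. Conditions (B)–(E) are immediate, and
$$\Delta=2(1-\theta)\Delta_0\|u\|/\|\beta\|\in[\Delta_0/2,\,2\Delta_0].$$

Given $X=x$, the variables $Y$ and $\delta$ are independent. We have $\Pr(\delta=1\mid x)=1/(1+e^{2\Delta_0x_2})$, which is free of $u$ and $\theta$. The time $Y$ is exponential with rate
$$\exp(u^\top x+\Delta_0x_2)\,\{\cosh(\Delta_0x_2)\}^{1-\theta}.$$
Also, $\mathrm{KL}\{\mathrm{Exp}(\lambda)\,\|\,\mathrm{Exp}(\lambda e^{-y})\}=y+e^{-y}-1$.

First take $\Delta_0>0$ and $u=e_1$. Compare $\theta=0$ with $\theta=\frac12\min\{1,1/(\Delta_0^2\sqrt n)\}$. The active sets are $\{1\}$ and $\{1,2\}$, and both models have $\beta_{\min}\ge\frac12\min\{\Delta_0,1/(\Delta_0\sqrt n)\}$. Since $0\le\ln\cosh y\le y^2/2$, the divergence between the two samples is at most
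$$n\theta^2\Delta_0^4\,\mathrm E(x_2^4)/8\le3/32.$$
By Pinsker's inequality, every rule errs with probability at least $1/3$ under one of them.

Next take $\theta=0$ and $u=e_1+be_j$ for $j=3,\dots,p$, with $b=r_0/4$. These models have distinct active sets and $\beta_{\min}=b$. Each sample has divergence at most $n(e^{b^2/2}-1)\le L/16$ from the sample with $u=e_1$. By Fano's inequality [23], the largest error probability is at least
$$1-\frac{L/16+\ln2}{\ln(p-2)}\ge\frac13.$$

Use whichever family gives the larger lower bound on $\beta_{\min}$. The only properties of the covariates used were $\mathrm Ex_j=0$, $\mathrm Ex_j^4\le3$ and $\mathrm Ee^{-bx_j}\le e^{b^2/2}$. These also hold for the uniform law. □

**Proof of Corollary 1.** For the upper bounds, apply Theorem 1 with $z$ a large constant. When $\Delta_0\le2C_2n^{-1/4}$, note that $r\le r_0+2\Delta_0$ and $\min\{\Delta_0,1/(\Delta_0\sqrt n)\}\ge\Delta_0/(4C_2^2)$. The lower bounds follow from Theorem 2, with $\Delta_0=n^{-1/4}$ for part (i). □

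**Proof of Theorem 3.** We reweight the sample so that Lemma 1 applies with a known $\chi$. No sample splitting is used.

*Weights.* For $|S|\le2s$, divide $[-1,1]^S$ into cubes of side $\ell=2/\lceil n^{1/(2m)}\rceil$. On each cube, let $\varphi$ be an orthonormal basis, for the uniform probability measure, of the polynomials of degree below $m$. Take its first element to be $1$.

Let $\Gamma$ be the sum of $\varphi(X_{iS})\varphi(X_{iS})^\top$ over the subjects in the cube. Its summands are bounded, and $\mathrm E\Gamma\succeq K^{-1}n\ell^{|S|}I$. The matrix Chernoff bound [24] gives $\Gamma\succeq cn\ell^{|S|}I$ except with probability $C\exp(-cn\ell^{|S|})$. Since $n\ell^{|S|}\ge n^{1-s/m}\ge C_4L$, this holds for all cubes and all $S$ with probability at least $1-C/p$.

Give a subject in the cube the weight $W_i=\ell^{|S|}\varphi(X_{iS})^\top\Gamma^{-1}(1,0,\dots,0)^\top$. Give weight zero to subjects outside $[-1,1]^S$. These weights integrate polynomials of degree below $m$ exactly on each cube. They satisfy $\sum W_i^2\le C/n$, and hence $\sum|W_i|\le C$. By Taylor's theorem, they integrate any function with bounded derivatives up to order $m$ with error at most $C\ell^m\le C/\sqrt n$.

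*Moments.* Let $\chi$ be the product over $S$ of a fixed smooth density supported in $[-1,1]$. Define
$$\hat\gamma_D^S=-\sum_iW_i\nabla\chi(X_{iS})D_i,\qquad\hat N^S(t)=\sum_{i\ne k}W_iW_k\Psi(X_{iS},X_{kS})I_{ik}(t),$$
and define $\hat\gamma_G^S$ likewise. We claim that, with probability at least $1-C/p$ and uniformly in $S$ and $t$, these are within
$$C(r_0+\|\beta_{S^c}\|+\|\alpha_{S^c}\|)\tag{10}$$
of the quantities in Lemma 1 for the model with coefficients $(\beta_S,\alpha_S)$.

Condition on the covariates. The conditional means of $D_i$, $G_i$ and $I_{ik}(t)$ have bounded derivatives up to order $m$ in each subject's two risk scores, because differentiation can be moved onto $f$. Dropping the covariates outside $S$ thus costs at most $C(\|\beta_{S^c}\|+\|\alpha_{S^c}\|)$. Quadrature, applied in each argument in turn, costs $C/\sqrt n$. The omitted diagonal costs $C/n$.

Changing $\varepsilon_i$ changes each sum by at most $C|W_i|$. The bounded differences inequality therefore bounds each fluctuation by $Cr_0$, except with probability $Cp^{-2s-3}$. For uniformity in $t$, split each entry of $\hat N^S$ according to the signs of its coefficients. Each part is monotone in $t$ and has a bounded continuous conditional mean. A grid of $n$ times giving equal increments of that mean suffices. A union bound proves the claim.

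*Screening.* Choose $\hat S$, of size $s$, to minimize over $S$ the criterion
$$\max_{|S'|=s}\ \max_{j\in S'\setminus S}\big(|\hat\gamma_{D,j}^{S\cup S'}|+|\hat\gamma_{G,j}^{S\cup S'}|\big).$$
Let $S_0$ be a set of size $s$ containing both supports. By (10), the criterion is at most $Cr_0$ at $S_0$, and hence at $\hat S$. Taking $S'=S_0$ and using $J\ge c$, we get $|\beta_j|+|\alpha_j|\le Cr_0$ for all $j\notin\hat S$. Thus $\mathcal M\subset\hat S$, and (10) is at most $Cr_0$ at $\hat S$. The distance $\Delta'$ from $\alpha_{\hat S}$ to the line through $\beta$ satisfies $|\Delta'-\Delta|\le Cr_0$.

*Selection.* Carry out Steps 2 and 3 on $\hat S$ with the Euclidean inner product. Use all pairs of coordinate vectors as candidates, and use the estimates $u^\top\hat\gamma_D^{\hat S}$, $u^\top\hat\gamma_G^{\hat S}$ and $u^\top\hat N^{\hat S}(t)v$. Take $z$ to be a sufficiently large multiple of $\sqrt L$, so that Lemma 2 applies.

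By the Cauchy–Binet formula, $\Delta_*\asymp\Delta'$. The map $x\mapsto\min(x,r_0/x)$ is 1-Lipschitz, so
$$r_0+|\mathcal A|\hat\Delta\le C[r_0+\min\{\Delta,r_0/\Delta\}].$$
By (4), $\hat\gamma_D^{\hat S}+\hat a\hat\gamma_G^{\hat S}$ is within $C(r_0+|\mathcal A|\hat\Delta)$ of a multiple $\hat c\beta$. This error is at most $C\sqrt{r_0}$, so the choice of $\hat a$ gives $|\hat c|\ge c$ as before. Keep the coordinates that exceed $C_1(r_0+|\mathcal A|\hat\Delta)$ in absolute value. For large $C_1$, and then large $C_4$, these are exactly the elements of $\mathcal M$. □

**Proof of Proposition 1.** Let $Z=e^{b_1}$ and $h(y)=\mathrm E(Ze^{-yZ})/\mathrm E(e^{-yZ})$. The observed failure hazard is
$$\lambda(t\mid x)=e^{\beta x}h\{t(e^{\beta x}+e^x)\}.$$
The limiting log partial likelihood is concave, and its derivative at zero is
$$U(\beta)=\int_0^\tau\Pr(Y\ge t)\operatorname{cov}\{X,\lambda(t\mid X)\mid Y\ge t\}\,dt.$$

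The derivative of $h$ is minus a variance, so $h$ is strictly decreasing and $U(0)<0$.

When $\beta=1$, we have $\lambda(t\mid x)=yh(y)/(2t)$ with $y=2te^x$. Now $yh(y)$ is the hazard rate of $\ln E_1-b_1$ at $\ln y$. This variable has a log-concave density, so the hazard rate is nondecreasing. It is not constant, since it tends to zero with $y$. Hence $U(1)>0$. By continuity, $U$ vanishes somewhere in $(0,1)$. □

### Proofs of Lemmas

**Proof of Lemma 1.** Let $F(y)=\Pr(\varepsilon_1>y_1,\varepsilon_2>y_2)$ and $y(t)=(H_1(t),H_2(t))$. Define
$$\bar F(y)=\int\chi(x)F(y+B^\top x)\,dx,\qquad P=-\partial_1\bar F,\qquad Q=-\partial_2\bar F.$$
By (A), for any Borel set $E$, the map $v\mapsto\Pr(\varepsilon-v\in E)$ has continuous first and second derivatives bounded by $K$. Hence $P$, $Q$ and their gradients are bounded. Since $\bar F$ is a joint survival function, $\partial_2P=\partial_1Q\le0$. The lower bound on $f$ and the moment bound on $\chi$ show that $P$ and $Q$ are bounded below on each compact set, by a positive constant depending only on $K$ and the set.

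(i) Let $\psi_D(v)$ and $\psi_G(v)$ be the means of $D$ and $G$ when $X\sim\chi$ and the two risk scores are shifted by $v\in\mathbb R^2$. Integration by parts gives $\gamma_D=B\nabla\psi_D(0)$ and $\gamma_G=B\nabla\psi_G(0)$.

Increasing $v_1$ shortens $T$, and increasing $v_2$ shortens $C$. So $k_1=-\partial_1\psi_G(0)$ and $k_2=-\partial_2\psi_D(0)$ lie in $[0,K]$. Finally, $\psi_D(v)+\psi_G(v)=1-\bar F(y(\tau)+v)$. This gives the stated formulas with $P_\tau=P(y(\tau))$ and $Q_\tau=Q(y(\tau))$, and $J\ge P_\tau Q_\tau$.

(ii) Conditioning on the censoring time of the second subject gives
$$\pi_t(x,x')=\int_0^tF\{y(t')+B^\top x\}\,\big[-\partial_2F\{y(t')+B^\top x'\}\big]\,dH_2(t').$$
By Fubini's theorem and integration by parts in $x$ and $x'$,
$$N(t)=B\Big[\int_0^t\big(Q\,\nabla^2\bar F-\nabla\bar F\,\nabla Q^\top\big)\,dH_2\Big]B^\top,$$
where the integrand is evaluated along $y(\cdot)$. The integral converges because $f$ and $\nabla f$ are integrable. Since $\nabla\bar F=-(P,Q)^\top$, the second row of the integrand is zero. Thus $N(t)=\beta\{Bw(t)\}^\top$, with
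$$w(t)=\int_0^t(P\nabla Q-Q\nabla P)\,dH_2.$$

Because $\partial_1Q=\partial_2P\le0$, along the curve we have
$$dQ=\partial_1Q\,dH_1+\partial_2Q\,dH_2\ \le\ \partial_2Q\,dH_2\ \le\ P^{-1}dw_2.\tag{11}$$
The value $Q(y)$ is at most the density at $y_2$ of $\varepsilon_2-\alpha^\top X$, where $X\sim\chi$. That density is $K$-Lipschitz and has a bounded first absolute moment, so it is at most $C|y_2|^{-1/2}$. We may therefore fix a constant $R>K$ such that $Q(y(t_0))\le Q_\tau/2$ at the time $t_0$ with $H_2(t_0)=-R$.

By (B), the monotone curve $y([t_0,\tau])$ lies in a fixed compact set. Along it, $1/P$ is bounded and has bounded total variation. Integrating (11) by parts yields
$$Q_\tau/2\le\int_{t_0}^\tau P^{-1}dw_2\le C\sup_{t\le\tau}|w_2(t)|.\qquad\square$$

**Proof of Lemma 2.** The hypotheses give $|\hat\Delta-J\Delta_*|\le Cr_0$. They also give $|\omega(g,h)|\ge\Delta_*-Cr_0$ for the selected pair. By (4),
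$$V(a)=q\,|a-a^*|\,|\omega(g,h)|\ \sup_{t\le\tau}\max_{v\in\{g,h\}}|\langle v,Bw(t)\rangle|.$$
So $V(a^*)=0$, and hence $a^*\in\mathcal A$. Moreover,
$$w_2(t)\,\omega(g,h)=\langle g,\beta\rangle\langle h,Bw(t)\rangle-\langle h,\beta\rangle\langle g,Bw(t)\rangle.$$
With Lemma 1(ii), this gives $V(a)\ge c|a-a^*|\,\omega(g,h)^2$.

Every $a\in\mathcal A$ has $V(a)\le2z/\sqrt n$. Hence
$$|\mathcal A|\le\min\Big\{1,\ \frac{Cz}{\omega(g,h)^2\sqrt n}\Big\}.$$
If $\Delta_*$ exceeds a large multiple of $r_0$, then $|\omega(g,h)|\ge\Delta_*/2$ and $\hat\Delta\le C\Delta_*$, and the stated bound follows. Otherwise $\hat\Delta+\Delta_*\le Cr_0$, and it follows from $|\mathcal A|\le1$. □

**Proof of Lemma 3.** For a set $S$ with $|S|\le\rho_0+1$, let $\hat b$ and $R$ be its least squares coefficients and residual. Put $u=\hat b-b$ and $\mathrm{gap}(S)=\mathrm{RSS}(S)-\|e\|_n^2$. Then $e=R+\mathbf Xu$, and $R$ is orthogonal to the columns in $S$. With $\sigma=\max_j|\langle\mathbf X_j,R\rangle_n|$, we obtain
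$$\mathrm{gap}(S)=-2\langle R,\mathbf Xu\rangle_n-\|\mathbf Xu\|_n^2\le2\sigma\sqrt s\,\|u\|-\mu\|u\|^2\le s\sigma^2/\mu,$$
$$\mathrm{gap}(S)=\|\mathbf Xu\|_n^2-2\langle e,\mathbf Xu\rangle_n\ge-\lambda^2(|S|+s)/16.$$

The best addition lowers RSS by at least $\sigma^2/2\ge\mu\,\mathrm{gap}(S)/(2s)$. While the gap exceeds $2s\lambda^2/\mu$, this addition is made, and it multiplies the gap by at most $1-\mu/(2s)$. Since $\mathrm{gap}(\emptyset)\le1$, at most $k_0$ additions bring the gap to at most $2s\lambda^2/\mu$.

Consider $\Phi(S)=\mathrm{gap}(S)+3\lambda^2|S|/4$. At that point $\Phi\le\lambda^2(k_0+2s/\mu)$. Every move lowers $\Phi$ by at least $\lambda^2/4$, and $\Phi(S)\ge\lambda^2(|S|/2-s)$ whenever $|S|\le\rho_0+1$. By induction, the size never exceeds $\rho_0$, and there are at most $2\rho_0$ further moves.

At termination $\sigma\le\sqrt2\lambda$. Deleting $j$ raises RSS by at most $2\hat b_j^2$, so $|\hat b_j|>\lambda/2$ for all $j\in S$. Consequently
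$$\|\hat b_{S\setminus M}\|_1\le(2/\lambda)\|\hat b_{S\setminus M}\|^2.\tag{12}$$
It follows that
$$\|\mathbf Xu\|_n^2=\langle e-R,\mathbf Xu\rangle_n\le2\lambda\sqrt s\,\|u\|+\tfrac\mu2\|u\|^2.$$
Combining this with $\mu\|u\|^2\le\|\mathbf Xu\|_n^2$ proves (i).

For (ii), put $v=\hat b-\tilde b$. The residual $\tilde e$ is orthogonal to the columns in $M$, so
$$\mu\|v\|^2\le\langle\tilde e-R,\mathbf Xv\rangle_n\le\tfrac{\mu\lambda}4\|v_{S\setminus M}\|_1+\sqrt2\lambda\|v_{M\setminus S}\|_1\le\tfrac\mu2\|v\|^2.$$
The last step uses (12) and $|v_j|\ge3\lambda/\mu$ on $M\setminus S$. Hence $v=0$ and $S=M$. □

**Proof of Lemma 4.** Consider the span of the covariates in $S$ as a space of Gaussian variables. Let $\mathcal V$ be its subspace uncorrelated with $B^\top X$, and let $\mathcal U$ be the orthogonal complement of $\mathcal V$ in the span. Then $\dim\mathcal U\le2$, and $\mathcal V$ is independent of $(\mathcal U,\eta,e)$.

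Let $\mathcal N\subset\mathbb R^n$ be the orthogonal complement of the sample vectors of $\mathcal U$. Let $\eta',e'$ be the projections of the sample vectors $\eta,e$ onto $\mathcal N$. Then
$$\langle\mathbf X_j,(I-\Pi_S)e\rangle_n=\langle\eta',(I-\Pi)e'\rangle_n,$$
where, given the samples of $(\mathcal U,\eta,e)$, the operator $\Pi$ projects onto a uniformly distributed subspace of $\mathcal N$.

Write $(I-\Pi)e'=\vartheta e'+\xi$, with $0\le\vartheta\le1$, $\xi\perp e'$ and $\|\xi\|_n\le\|e\|_n$. The conditional law of $\xi$ is invariant under orthogonal maps of $\mathcal N$ that fix $e'$. Concentration on the sphere therefore gives $|\langle\eta',\xi\rangle_n|\le Cr_0\|\eta\|_n\|e\|_n$.

Since $\eta$ is Gaussian and independent of $\mathcal U$, we have $\|\eta-\eta'\|_n\le Cr_0$. Hence $|\langle\eta',e'\rangle_n|\le|\langle\eta,e\rangle_n|+Cr_0\|e\|_n$. Bernstein's inequality gives $\|\eta\|_n+\|e\|_n\le C$ and $|\langle\eta,e\rangle_n-\mathrm E(\eta e)|\le Cr_0$. Each of these events fails with probability at most $Cp^{-3}$, and together they prove the lemma. □
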